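# Joint Communication and Tracking of Slowly Varying Parameters in MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-antenna transmitter sends a message to a user, while a co-located sensor uses the echoes to track a parameter vector that changes over about $\tau$ symbols. The parameter is a stationary mixing process driven by non-degenerate Brownian noise through dynamics of any order $\beta>1/2$. Both channel matrices may depend nonlinearly on it, subject to smoothness and to stable invertibility of the sensing model. We determine the capacity-MSE function in the limit $\tau\to\infty$, with and without echo feedback, at every MSE level strictly above the minimum. The MSE scales as $\tau^{-\gamma}$, where $\gamma=1-1/(2\beta)$, and the trade-off is a convex program involving the power $-\gamma$ of a normalized Fisher information matrix. Gaussian signaling is optimal at this order. For the single-antenna Gauss–Markov model we also find the next order exactly. There a deterministic–random trade-off reappears, and it is attained by codes that shape the spectrum of their instantaneous power.

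## I. Introduction

Most exact results on joint communication and sensing (JCAS) use one of two models of the target. In the first, its parameter is redrawn independently in every symbol or short block [2], [3]. In the second, it is drawn once and never changes [1], [4], [5].

The two models lead to different conclusions for MIMO channels. In the first, Xiong *et al.* [3] found a *subspace trade-off* (ST), concerning the directions in which power is sent, and a *deterministic–random trade-off* (DRT), concerning how random the waveform may be. In the second, Yılmaz, Lampel, Joudeh and Caire [1] found only an ST, with the mean square error (MSE) governed by an expected Cramér–Rao bound (ECRB). A moving target follows neither model, and [1] closes by asking for the limits when the parameter evolves slowly.

#### Goal and considered setting

We answer this question in the limit of slow variation. We keep the monostatic MIMO setting of [1] and let the parameter follow a continuous random trajectory, which the sensor must estimate causally. The transmitter may adapt to past echoes. The user's channel may depend on the parameter, as it does when the user is the target.

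#### Fixed vs. slowly varying parameter

Cutting time into blocks and applying [1] to each block does not solve this problem. A tracker must balance noise against the movement of the target during its averaging window. At the optimal window length the two errors have the same order, however slow the movement is. The motion therefore changes both the decay rate of the MSE and the way it depends on the input covariance.

#### Overview and contribution

Theorem 1 gives the limiting capacity-MSE function for open-loop and closed-loop transmission, under Assumptions 1 and 2 below. Its converse covers arbitrary adaptive codes and arbitrary causal estimators. With feedback, the limit is what one would get by choosing the input covariance as a function of the true parameter.

Theorem 1 shows no DRT. Theorem 2 locates the DRT in the single-antenna Gauss–Markov model. If the MSE must be exactly minimal, the rate loss stays bounded away from zero for all $\tau$. If a relative excess of order $\tau^{-1/2}$ is allowed, the loss is $O(\tau^{-1/2})$, and we find the exact curve relating the two.

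#### Related work

JCAS with state memory has been studied through multi-letter expressions and bounds [6], [7]. Closest to Theorem 1 is [8], which treats adaptive tracking and communication and obtains an outer bound from the posterior Cramér–Rao bound. Closest to Theorem 2 is [9], which gives second-order asymptotics in the coherence length for the block model of [3].

Several estimation ingredients are classical. For diffusions with a prescribed observation model, the asymptotic efficiency of linearized filters is known from small-noise filtering theory [10]. The constant $c_\beta$ below is the Wiener filtering error for a power-law spectrum [11], familiar from phase tracking [12]. Our tracker uses Le Cam's one-step correction. What must be added here is control over an observation process chosen by a code, which may adapt and may send its energy in bursts. The codes of Theorem 2 are related in spirit to spectral-null codes [13].

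#### Notation

Logarithms are natural. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The Fourier transform of a kernel $k$ is $\hat k(\nu)=\int k(r)e^{-i\nu r}dr$. Scalar functions act on symmetric matrices through their eigenvalues. $C$ denotes a constant that may change between occurrences.

## II. Problem Setting

### A. Signal model

The transmitter, user and sensor have $M$, $L$ and $T$ antennas. For an input $x_n\in\mathbb C^M$, the user and the sensor receive

$$y_n=H(\theta_n)x_n+\omega_n,\qquad z_n=G(\theta_n)x_n+\upsilon_n,\qquad \theta_n=\Theta(n/\tau).$$

The noises are i.i.d. $\mathcal{CN}(0,I)$. They are independent of each other, of the message and of the motion.

Fix $\beta>1/2$. Let $g_0(r)=r^{\beta-1}/\Gamma(\beta)$ for $r>0$ and $g_0(r)=0$ otherwise, and put $g(r)=e^{-r}g_0(r)$.

**Assumption 1 (motion).** $\Theta$ is a stationary mixing process with continuous paths in a closed convex set $\mathcal D\subseteq\mathbb R^K$ with nonempty interior, and

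$$\Theta(t)=\int_{-\infty}^t g(t-s)\,\big[\mu(s)\,ds+B(\Theta(s))\,dW(s)\big].\tag{1}$$

Here $W$ is a standard $K$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ to which $\Theta$ is adapted. The drift $\mu$ is progressively measurable and stationary, with a finite fourth moment. The matrix functions $B$ and $B^{-1}$ are bounded and Lipschitz.

**Assumption 2 (channels).** On $\mathcal D$, the map $H$ is bounded and Lipschitz, $G$ has a bounded Lipschitz derivative, and $\|G(\theta)-G(\theta')\|\ge c_0\|\theta-\theta'\|$ for some $c_0>0$.

*Remark 1.* Equation (1) says that $(1+d/dt)^\beta\Theta$ equals a drift plus white noise. For integer $\beta$, lower-order derivatives can be absorbed into $\mu$. Thus $\beta=1$ covers diffusions, and $\beta=2$ covers stationary targets with white-noise acceleration. With $\mu=0$ and constant $B$ we get the Gaussian Matérn processes. A bounded example is $d\Theta=\frac12(\log f)'(\Theta)\,dt+dW$, where $f$ is a Beta density with both shape parameters above $4$.

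### B. Encoding, decoding, and estimation

The message $w$ is uniform on $\{1,\dots,M_N\}$ and independent of the motion. A *closed-loop* encoder sends $x_n=x_n(w,z^{n-1})$. An *open-loop* encoder sends $x_n=x_n(w)$. Every message must satisfy

$$\frac1N\sum_{n=1}^N\mathbb E\big[\|x_n\|^2\mid w\big]\le P .$$

The user decodes from $y^N$ alone, with maximal error probability $\varepsilon_N$. The sensor produces causal estimates $\hat\theta_n(w,z^n)$. As in [1], the sensing risk is the worst case over messages:

$$\xi_N=\max_w\frac1N\sum_{n=1}^N\mathbb E\big[\|\hat\theta_n-\theta_n\|^2\mid w\big].$$

### C. Asymptotic rate-MSE trade-off

**Definition 1.** For fixed $\tau$, a pair $(R,D)$ is achievable if some sequence of schemes has $\varepsilon_N\to0$, $\liminf N^{-1}\log M_N\ge R$ and $\limsup\xi_N\le D$. The supremum of such $R$ is $\mathsf C^{\rm cl}_\tau(D)$ for closed-loop encoders and $\mathsf C^{\rm ol}_\tau(D)$ for open-loop encoders.

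We study these functions as $\tau\to\infty$. The block-length therefore tends to infinity first.

## III. Main Results

### A. Preliminaries

For $Q\succeq0$, define the Fisher information matrix (FIM) and the Gaussian rate by

$$[J(\theta|Q)]_{kl}=2\,\mathrm{Re}\,\mathrm{tr}\big(\partial_lG(\theta)\,Q\,\partial_kG(\theta)^{\mathsf H}\big),\qquad r(\theta,Q)=\log\det\big(I+H(\theta)QH(\theta)^{\mathsf H}\big).$$

Put

$$\gamma=1-\frac1{2\beta},\qquad c_\beta=\frac1{\sin(\pi/(2\beta))}.$$

With $B=B(\theta)$, the *tracking cost* is

$$d(\theta,Q)=c_\beta\,\mathrm{tr}\Big[B\,\big(B^{\mathsf T}J(\theta|Q)B\big)^{-\gamma}B^{\mathsf T}\Big],\tag{2}$$

and it is $+\infty$ if the FIM is singular.

The function $t^{-\gamma}$ is operator convex and operator decreasing. Hence $d$ is convex, non-increasing and homogeneous of degree $-\gamma$ in $Q$. Assumption 2 gives $J(\theta|I)\succeq2c_0^2I$, so $d(\theta,I)$ is bounded. In single-letter expectations, $\theta$ has the law of $\Theta(0)$.

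### B. Results and insights

Define

$$\mathsf C^{\rm cl}(\Delta)=\sup_{Q(\cdot)\succeq0}\Big\{\mathbb E\,r(\theta,Q(\theta)):\ \mathbb E\,d(\theta,Q(\theta))\le\Delta,\ \ \mathbb E\,\mathrm{tr}\,Q(\theta)\le P\Big\},\tag{3}$$

where $Q(\cdot)$ is measurable. Define $\mathsf C^{\rm ol}(\Delta)$ by restricting to constant $Q$. Let $\Delta^{\rm cl}_{\min}$ and $\Delta^{\rm ol}_{\min}$ be the infima of the values of $\Delta$ for which the two programs are feasible.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\star\in\{\mathrm{cl},\mathrm{ol}\}$. For every $\Delta>\Delta^\star_{\min}$,*

$$\lim_{\tau\to\infty}\mathsf C^\star_\tau(\Delta\tau^{-\gamma})=\mathsf C^\star(\Delta).$$

*For $\Delta<\Delta^\star_{\min}$, the MSE $\Delta\tau^{-\gamma}$ is not achievable at any rate once $\tau$ is large.*

*1) Trade-off.* Program (3) involves only input covariances, so there is an ST and no DRT at this order. The program is convex. Hence $\mathsf C^\star$ is concave, and continuous on $(\Delta^\star_{\min},\infty)$.

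*2) Relation to the ECRB.* At $\gamma=1$, the trace in (2) equals $\mathrm{tr}\,J(\theta|Q)^{-1}$, whose expectation is the ECRB of [1]. That criterion is thus the formal endpoint $\beta\to\infty$ of (2). For $B=I$, the costs (2) belong to Kiefer's family of design criteria [14], and the smoothness of the motion selects the member.

*3) Averaging the FIM.* Bayesian and posterior Cramér–Rao bounds average the FIM over the parameter before inverting it. For constant $B$, doing so in (2) strictly lowers a finite expected cost unless $J(\theta|Q(\theta))$ is almost surely constant. This follows from Jensen's inequality.

*4) The deterministic–random trade-off.* To isolate the DRT, take

$$M=L=T=1,\quad P=1,\quad H=\sqrt S,\quad G(\theta)=\theta\in\mathbb C\cong\mathbb R^2,\quad \beta=1,\quad\mu=0,\quad B=I.\tag{4}$$

Then $\theta_n$ is a unit-variance complex Gauss–Markov sequence with innovation variance $\epsilon^2=1-e^{-2/\tau}$. Put $\rho=S/(1+S)$. For $\lambda,\nu\ge0$, define

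$$t_\lambda(\nu)=\max\Big\{1-\rho^2,\ \frac{4+\nu^2}{4+\nu^2+\lambda}\Big\},\qquad s_\lambda(\nu)=1-\frac{1-t_\lambda(\nu)}{\rho^2},$$

$$\zeta_\lambda=\frac3{2\pi}\int_0^\infty\frac{s_\lambda(\nu)}{4+\nu^2}\,d\nu,\qquad \mathcal L(\zeta_\lambda)=\frac1{2\pi}\int_0^\infty\big(t_\lambda-1-\log t_\lambda\big)\,d\nu.\tag{5}$$

As $\lambda$ increases, $\zeta_\lambda$ decreases continuously and strictly from $3/8$ to $0$. So (5) defines $\mathcal L$ on $(0,3/8]$. Set $\mathcal L(\zeta)=0$ for $\zeta>3/8$.

**Theorem 2.** *In model (4) with $S>0$, the smallest achievable MSE is $D^*=\epsilon/(1+\epsilon)$. For every $\zeta>0$ and $\star\in\{\mathrm{cl},\mathrm{ol}\}$, as $\tau\to\infty$,*

$$\mathsf C^\star_\tau\big((1+\epsilon\zeta)D^*\big)=\log(1+S)-\epsilon\,\mathcal L(\zeta)+o(\epsilon).$$

*Moreover, $\mathsf C^\star_\tau(D^*)\le\log(1+S)-c(S)$, where $c(S)>0$ does not depend on $\tau$.*

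The codes in the proof give the sequence $|x_n|^2-1$ a spectrum close to $s_\lambda(\nu)$ at angular frequency $\epsilon\nu$. A Gaussian codebook has the flat spectrum $s_0\equiv1$, and hence $\zeta=3/8$. A smaller $\zeta$ is obtained by suppressing slow power fluctuations. Once $\lambda>4\rho^2/(1-\rho^2)$, the spectrum vanishes on a whole band. Substituting $\nu=\sqrt\lambda\,\nu'$ in (5) shows that $\zeta\mathcal L(\zeta)$ tends to a positive constant as $\zeta\to0$.

## IV. Proof of Theorem 1

### A. Wiener filtering and path estimates

Put $h=\beta-\frac12$, $h'=\min\{h,\frac12\}$ and $\delta=\tau^{-1/(2\beta)}$. Then

$$\delta^{2h}=\frac1{\tau\delta}=\tau^{-\gamma}.$$

The tracker will have a memory of order $\tau\delta$ symbols. The next two lemmas are proved in the appendices.

**Lemma 1.** *For every $\eta\in(0,1)$:*

*(a) There is a real $k\in C_c^\infty(0,\infty)$ with $|1-\hat k(\nu)|\le C|\nu|^\beta$ and*

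$$\int\frac{|1-\hat k(\nu)|^2}{|\nu|^{2\beta}}\frac{d\nu}{2\pi}+\int k^2\le(1+\eta)c_\beta .$$

*(b) There is a compactly supported real $u\in L^2(-\infty,0]$ such that the continuous function $\varphi=g_0*u$ satisfies*

$$2\varphi(0)-\int_{-\infty}^0(u^2+\varphi^2)\ge(1-\eta)c_\beta .$$

**Lemma 2.** *For $0<r\le1$, we have $\|\Theta(t+r)-\Theta(t)\|_4\le Cr^{h'}$. If $q>\max\{4,1/h'\}$ and $Z$ is bounded and progressively measurable, then*

$$\Big\|\sup_{0\le s\le r}\Big\|\int_0^sg_0(s-s')Z(s')\,dW(s')\Big\|\,\Big\|_q\le C_q\,r^h\sup_{s\le r}\|Z(s)\|_q .$$

We need matrix versions of Lemma 1. Given an invertible $B$ and $J\succ0$, let $\Lambda=B^{\mathsf T}JB$ and $\Lambda_1=\Lambda^{1/(2\beta)}$. Set

$$\Psi(r)=B\Lambda_1k(r\Lambda_1)B^{-1},\quad U(r)=\Lambda^{\frac12-\gamma}u(r\Lambda_1)B^{\mathsf T},\quad\Phi(r)=B\Lambda^{-\gamma}\varphi(r\Lambda_1)B^{\mathsf T}.$$

Then $\Phi=B\,(g_0*U)$. Diagonalizing $\Lambda$ and rescaling time in each coordinate gives

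$$\mathcal C(\Psi;B,J):=\int\frac{\|(I-\hat\Psi(\nu))B\|^2}{|\nu|^{2\beta}}\frac{d\nu}{2\pi}+\int\mathrm{tr}(\Psi J^{-1}\Psi^{\mathsf T})\le(1+\eta)c_\beta\,\mathrm{tr}(B\Lambda^{-\gamma}B^{\mathsf T}),\tag{6}$$

$$2\,\mathrm{tr}\,\Phi(0)-\int_{-\infty}^0\big(\|U\|^2+\mathrm{tr}(\Phi^{\mathsf T}J\Phi)\big)\ge(1-\eta)c_\beta\,\mathrm{tr}(B\Lambda^{-\gamma}B^{\mathsf T}).\tag{7}$$

### B. Achievability

It suffices to treat a bounded, Lipschitz, uniformly positive definite $Q(\cdot)$ with $\mathbb E\,\mathrm{tr}\,Q(\theta)<P$. To see this, replace a feasible $Q$ by $(1-\eta)Q+\eta PI/(2M)$, and approximate the first summand in $L^1$ by a bounded Lipschitz positive semi-definite function. The rate decreases, and the cost increases, by arbitrarily little. A constant $Q$ stays constant, and the scheme below is then open-loop.

Fix such a $Q(\cdot)$ and a small $\eta>0$. Divide time into frames of $\ell$ symbols, where $\ell$ is large but independent of $\tau$, and $\ell/(\ell-M)\le1+\eta$. Frame $j$ ends at time $t_j=j\ell/\tau$. Estimates below are uniform in $j$ after a start-up period. During that period the estimators output a fixed point of $\mathcal D$, which has no effect as $N\to\infty$.

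#### 1) Codebook and coarse estimate

Draw all codeword symbols $s_n(w)$ i.i.d. from $\mathcal{CN}(0,I)$. In frame $j$, send $x_n=Q_j^{1/2}s_n(w)$. Here $Q_j=Q(\tilde\theta_j)$, and $\tilde\theta_j$ is a coarse estimate from earlier frames, defined next.

Let $X_j$ and $Z_j$ collect the inputs and echoes of frame $j$. Least squares gives

$$\tilde G_j=Z_jX_j^{\mathsf H}(X_jX_j^{\mathsf H})^{-1}=G(\Theta(t_j))+E_j+N_j ,$$

where $E_j$ is caused by motion within the frame and $N_j$ by noise. For large $\ell$, the inverse Wishart matrix has all the moments used here. By Lemma 2, $\|E_j\|_4=O(\tau^{-h'})$. Given the trajectory, the $N_j$ are martingale differences with bounded fourth moments.

Let $m=\lceil\tau^{2h'/(2h'+1)}\rceil$. Choose $\tilde\theta_j\in\mathcal D$ so that $G(\tilde\theta_j)$ is nearest to the average of $\tilde G_{j-m},\dots,\tilde G_{j-1}$. Assumption 2, Lemma 2 and Burkholder's inequality give

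$$\|\tilde\theta_j-\Theta(t_j)\|_4\le C\big(m^{-1/2}+(m/\tau)^{h'}\big)=O\big(\tau^{-h'/(2h'+1)}\big).\tag{8}$$

Both $h'$ and $2h'/(2h'+1)$ exceed $h/(2h+1)$. Hence $\tau^{-h'}$ and the square of (8) are both $o(\delta^h)$.

#### 2) MSE

Put $J_j=J(\tilde\theta_j|Q_j)$ and form the one-step correction

$$\vartheta_j=\tilde\theta_j+J_j^{-1}\Big(2\,\mathrm{Re}\,\mathrm{tr}\big[\partial_kG(\tilde\theta_j)^{\mathsf H}(\tilde G_j-G(\tilde\theta_j))Q_j\big]\Big)_{k=1}^K .$$

Taylor's formula and (8) show that

$$\vartheta_j=\Theta(t_j)+e_j+o_{L^2}(\delta^h),$$

where $e_j$ is the part that is linear in $N_j$. The conditional mean of $(X_jX_j^{\mathsf H})^{-1}$ is $Q_j^{-1}/(\ell-M)$. So, given the trajectory and the earlier frames, $e_j$ has mean zero and covariance $J_j^{-1}/(\ell-M)$.

The pairs $(B(\theta),J(\theta|Q(\theta)))$ lie in a compact set of invertible pairs. By (6) and continuity, we can assign kernels $\Psi_\theta$ from a *finite* family so that

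$$\mathcal C\big(\Psi_\theta;B(\theta),J(\theta|Q(\theta))\big)\le(1+2\eta)\,d(\theta,Q(\theta)).$$

At the end of frame $j$, let $\theta'$ be the coarse estimate from $\lceil\tau\sqrt\delta/\ell\rceil$ frames earlier, and let $\Psi=\Psi_{\theta'}$. Throughout the next frame, output

$$\sum_{i\ge0}A_i\vartheta_{j-i},\qquad A_i=\int_{i\ell/(\tau\delta)}^{(i+1)\ell/(\tau\delta)}\Psi(r)\,dr .$$

By Lemma 2, the error is, up to $o_{L^2}(\delta^h)$,

$$\Big[\Theta(t_j)-\int\Psi(r)\Theta(t_j-\delta r)\,dr\Big]-\sum_iA_ie_{j-i}.\tag{9}$$

The two terms are orthogonal, because $\Psi$ was selected before the frames that appear in the sum.

The coarse estimates in those frames differ from $\theta'$ by $o(1)$ in $L^4$. Applying Cauchy–Schwarz to each $A_i$, the sum in (9) has second moment at most

$$\delta^{2h}\Big(\frac{\ell}{\ell-M}\,\mathbb E\int\mathrm{tr}\big(\Psi J(\theta'|Q(\theta'))^{-1}\Psi^{\mathsf T}\big)+o(1)\Big).$$

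For each fixed kernel, the bracket in (9) is (1) with $g$ replaced by a matrix kernel $g_\delta$, whose transform is $(I-\hat\Psi(\delta\nu))(1+i\nu)^{-\beta}$. This transform is uniformly $O(\delta^\beta)$. By the spectral representation of $\mu$, the drift contributes $O_{L^2}(\delta^\beta)=o(\delta^h)$.

Next, $\delta^{1-\beta}g_\delta(\delta\,\cdot)$ has transform $(I-\hat\Psi(\nu))(\delta+i\nu)^{-\beta}$. By dominated convergence, this tends in $L^2$ to $(I-\hat\Psi(\nu))(i\nu)^{-\beta}$. The part of the stochastic integral before time $t_j-\sqrt\delta$ is therefore $o_{L^2}(\delta^h)$. Since the family of kernels is finite, both negligible terms remain negligible for the selected kernel.

After time $t_j-\sqrt\delta$, the kernel is already determined and $B(\Theta(s))-B(\theta')\to0$ in $L^2$. Itô's isometry shows that the bracket has second moment

$$\delta^{2h}\Big(\mathbb E\int\frac{\|(I-\hat\Psi(\nu))B(\theta')\|^2}{|\nu|^{2\beta}}\frac{d\nu}{2\pi}+o(1)\Big).$$

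The MSE averaged over codebooks is thus at most

$$\tau^{-\gamma}\big[(1+\eta)(1+2\eta)\,\mathbb E\,d(\theta,Q(\theta))+o(1)\big].\tag{10}$$

#### 3) Rate

For a matrix $F$, let $\imath_F(s;y)$ be the log-ratio of the densities of $\mathcal{CN}(Fs,I)$ and $\mathcal{CN}(0,I+FF^{\mathsf H})$ at $y$. For $s\sim\mathcal{CN}(0,I)$ and every fixed $y$, we have $\mathbb E\,e^{\imath_F(s;y)}=1$. For $F$ and $F'$ in a bounded set, direct computation gives

$$\mathbb E\,\imath_F(s;F's+\omega)\ge\log\det(I+FF^{\mathsf H})-C\|F-F'\|.\tag{11}$$

Take a sufficiently fine finite net $\mathcal N$ of $\{H(\theta)Q(\theta)^{1/2}:\theta\in\mathcal D\}$. It does not depend on $\ell$, so we may require $\log|\mathcal N|\le\eta\ell$. The decoder looks for a unique codeword whose metric

$$\prod_j\frac1{|\mathcal N|}\sum_{F\in\mathcal N}\exp\sum_{n\in\text{frame }j}\imath_F(s_n;y_n)$$

exceeds $M_Ne^{N\eta}$. A wrong codeword is independent of $y^N$, so its metric has mean one. The probability that some wrong codeword passes is at most $e^{-N\eta}$.

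For the true codeword we need a law of large numbers at fixed $\tau$. Let $b_j=\min\{1,\|\tilde\theta_j-\Theta(t_j)\|\}$, and let $o_j$ be the oscillation of $\Theta$ over frames $j-m,\dots,j$. Given the trajectory and the frames before $j-m$, the mean of $b_j$ is at most $\min\{1,C(m^{-1/2}+o_j)\}$. Apply the martingale law of large numbers to each residue class of $j$ modulo $m$. Then apply the ergodic theorem, which holds along frames because $\Theta$ is mixing. The limiting average of the $b_j$ is almost surely at most

$$\mathbb E\min\{1,C(m^{-1/2}+o_j)\},$$

which tends to zero as $\tau\to\infty$ by path continuity.

In each frame, keep only the net point nearest to $H(\Theta(t_j))Q(\Theta(t_j))^{1/2}$. Use (11) and the same two limit theorems. For all large $\tau$, with probability tending to one as $N\to\infty$, the true log-metric is at least $N(\mathbb E\,r(\theta,Q(\theta))-3\eta)$. The average error probability therefore vanishes at rate $\mathbb E\,r-5\eta$. In the same way, the empirical power is below some $P'<P$ with probability tending to one. It is also uniformly integrable.

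#### 4) Expurgation

By Markov's inequality, an expected fraction at least $\eta/(1+\eta)$ of the messages have MSE at most $1+\eta$ times (10). The expected fraction that violate the power constraint, or a suitable vanishing error bound, tends to zero. Some codebook therefore has a fixed positive fraction of messages meeting all three requirements. Keeping only those costs no rate. Letting $\eta\to0$ and using the continuity of $\mathsf C^\star$ proves achievability.

### C. Converse

Let $(R,\Delta\tau^{-\gamma})$ be achievable, with $\tau$ large, and take a corresponding scheme with $N$ large. All expectations include the uniform message.

Constants are chosen in the following order: a small $\eta$; large $V$, $A$ and $E$; a small $\sigma$; then $\tau$; then $N$. In this subsection $C$ is independent of these choices, and $C_\eta$ depends only on $\eta$.

#### 1) A covariance function from the code

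Partition $\mathcal D$ into a set $\mathcal D_0$ of probability at most $\sigma$ and finitely many cells $\mathcal D_i$, $i\ge1$. Each cell has diameter at most $\sigma$, positive probability, and a boundary of probability zero. Let $\alpha_i=\mathbb P(\theta\in\mathcal D_i)$, and pick $\theta^{(i)}\in\mathcal D_i$ for $i\ge1$. Whenever $\alpha_i>0$, define

$$Q_i=\frac1{N\alpha_i}\sum_n\mathbb E\big[x_nx_n^{\mathsf H}\mathbf 1\{\theta_n\in\mathcal D_i\}\big],\qquad Q_i^+=Q_i+\eta(1+\mathrm{tr}\,Q_i)I .$$

Set $Q^+(\theta)=Q_i^+$ on $\mathcal D_i$. Then $\mathbb E\,\mathrm{tr}\,Q^+(\theta)\le P+C\eta$. For an open-loop scheme, $x_n$ is independent of $\theta_n$, so $Q^+$ is constant.

#### 2) Rate

The noise $\omega^N$ is independent of $(w,x^N,\theta^N)$. The Gaussian maximum-entropy bound gives

$$I(w;y^N)\le I(w;y^N|\theta^N)\le\sum_n\mathbb E\,r\big(\theta_n,\mathbb E[x_nx_n^{\mathsf H}|\theta_n]\big).$$

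We have $|r(\theta,Q)-r(\theta',Q)|\le C\|\theta-\theta'\|\,\mathrm{tr}\,Q$. In each cell, replace $\theta_n$ by $\theta^{(i)}$, apply concavity in $Q$, and undo the replacement. The set $\mathcal D_0$ contributes at most $\alpha_0L\log(1+C/\alpha_0)$ per symbol. For small $\sigma$, Fano's inequality yields

$$R\le\mathbb E\,r(\theta,Q^+(\theta))+\eta.\tag{12}$$

#### 3) A local Gaussian model

For $i\ge1$, construct $U_i$ and $\Phi_i$ from $B_i=B(\theta^{(i)})$ and $J(\theta^{(i)}|Q_i^+)$. Since $Q_i^+\succeq\eta I$, their restrictions to $r\le0$ are supported in an interval $[-V,0]$ that depends only on $\eta$. Also

$$a_i:=2\,\mathrm{tr}\,\Phi_i(0)-\int_{-V}^0\|U_i\|^2\in[0,C_\eta].$$

Fix $n>V\tau\delta$. Let $t=n/\tau$ and $t_0=t-V\delta$, and call $(t_0,t]$ the window. Consider the event that $\Theta(t_0)\in\mathcal D_i$ for some $i\ge1$. All norms in this step are restricted to that event. For $s$ in the window, put

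$$\bar\Theta(s)=\mathbb E[\Theta(s)|\mathcal F_{t_0}]\in\mathcal D,\qquad\Xi(s)=B_i\int_{t_0}^sg_0(s-s')\,dW(s').$$

By Cauchy–Schwarz, the contribution of the drift to $\Theta-\bar\Theta$ has supremum $O_{L^4}(\delta^{h+1/2})$ over the window. For the stochastic integral, factor out $e^{-(s-t_0)}$ and apply Lemma 2 to $Z(s')=e^{s'-t_0}B(\Theta(s'))-B_i$. We obtain

$$\big\|\sup\|\Theta-\bar\Theta\|\big\|_4\le C_\eta\delta^h,\qquad\big\|\sup\|\Theta-\bar\Theta-\Xi\|\big\|_4\le\delta^h(C_\eta\sigma+o(1)).\tag{13}$$

Define $G^{\rm lin}(s)=G(\bar\Theta(s))+\sum_k\partial_kG(\theta^{(i)})\,\Xi_k(s)$. The derivative of $G$ is bounded and Lipschitz, so (13) and path continuity give

$$\big\|\sup\|G(\Theta)-G^{\rm lin}\|\big\|_2\le\delta^h(C_\eta\sigma+o(1)).\tag{14}$$

We now modify the experiment inside the window in two steps.

First, switch the transmitter off just before its energy in the window would exceed $E\tau\delta$. By Markov's inequality, the probability that this changes anything, averaged over $n$, is at most $2VP/E$.

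Second, if $\Theta(t_0)\notin\mathcal D_0$, generate the echoes with $G^{\rm lin}$ in place of $G(\Theta)$. Consider the joint law of the motion, $W$, the message and $z^n$. By the chain rule and (14), the relative entropy between this law before and after the second modification is

$$\mathbb E\sum_{m/\tau\in(t_0,t]}\big\|(G(\theta_m)-G^{\rm lin}(m/\tau))x_m\big\|^2\le E\,(C_\eta\sigma+o(1))^2 .$$

The supremum in (14) makes this valid however the encoder places its energy. By Pinsker's inequality, the total variation distance between the original and modified experiments, averaged over $n$, is as small as we wish if $E$ is large, then $\sigma$ is small, and then $\tau$ is large.

#### 4) MSE

In the modified experiment, give the sensor $\mathcal F_{t_0}$ as well as $w$ and $z^n$. The inputs are functions of what the sensor knows. The log-likelihood is therefore quadratic in the Gaussian vector $(\Xi(m/\tau))_m$, even for an adaptive encoder.

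Consequently the posterior of $\delta^{-h}\Xi(t)$ is Gaussian. Its covariance $\Pi_n\preceq C_\eta I$ depends only on $i$ and the realized inputs. We bound it using the identity

$$\langle a,(I+\mathcal T^*\mathcal T)^{-1}a\rangle=\sup_u\big\{2\langle a,u\rangle-\|u\|^2-\|\mathcal Tu\|^2\big\}.\tag{15}$$

Here $\mathcal T$ maps the rescaled driving noise to the normalized observations, and $a$ represents a coordinate of $\delta^{-h}\Xi(t)$. Taking the columns of $U_i$ as test functions gives

$$\mathrm{tr}\,\Pi_n\ge a_i-\frac1{\tau\delta}\sum_{m/\tau\in(t_0,t]}\mathrm{tr}\Big[\Phi_i\Big(\frac{m-n}{\tau\delta}\Big)^{\mathsf T}J(\theta^{(i)}|x_mx_m^{\mathsf H})\,\Phi_i\Big(\frac{m-n}{\tau\delta}\Big)\Big].\tag{16}$$

Set $\Pi_n=0$ when $\Theta(t_0)\in\mathcal D_0$.

Anderson's inequality [15] says that, for a centered Gaussian vector $Y$, the quantity $\mathbb E\min\{\|Y-y\|^2,A\}$ is smallest at $y=0$. Choose $A$ large in terms of $\eta$. In the modified experiment, every estimate of $\delta^{-h}\Xi(t)$ then has expected truncated loss at least $\mathbb E\,\mathrm{tr}\,\Pi_n-\eta$.

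The truncated loss and $\mathrm{tr}\,\Pi_n$ are both bounded, and the loss is Lipschitz. By (13) and the total variation bound, the inequality transfers to the original experiment:

$$\tau^\gamma\xi_N\ge\frac1N\sum_{n>V\tau\delta}\mathbb E\big[\mathbf 1_{\mathcal G_n}\mathrm{tr}\,\Pi_n\big]-2\eta .$$

Here $\mathcal G_n$ is the event that the energy cap is respected and that $\Theta$ stays in a single cell $\mathcal D_i$, $i\ge1$, throughout $[t_0,t]$. Paths are continuous and cell boundaries are null. So the average probability of $\mathcal G_n^c$ is at most $2VP/E+\sigma+o(1)$.

Insert (16). In its subtracted terms, which are nonnegative, bound the indicator by $\mathbf 1\{\theta_m\in\mathcal D_i\}$ and sum over $n$ first. This produces at most the Riemann sums of $\int_{-V}^0\Phi_i\Phi_i^{\mathsf T}$. They converge uniformly over schemes, since $\mathrm{tr}\,Q_i\le P/\alpha_i$. Using $Q_i\preceq Q_i^+$ and (7),

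$$\tau^\gamma\xi_N\ge\sum_{i\ge1}\alpha_i\Big(a_i-\int_{-V}^0\mathrm{tr}\big[\Phi_i^{\mathsf T}J(\theta^{(i)}|Q_i)\Phi_i\big]\Big)-3\eta\ge(1-\eta)\sum_{i\ge1}\alpha_i\,d(\theta^{(i)},Q_i^+)-3\eta .$$

The matrices $Q_i^+\succeq\eta I$ have condition numbers at most $1+1/\eta$. By homogeneity, the functions $d(\cdot,Q_i^+)$ are bounded and Lipschitz with constants $C_\eta$. For small $\sigma$ we conclude that

$$\Delta\ge(1-\eta)\,\mathbb E\,d(\theta,Q^+(\theta))-5\eta.\tag{17}$$

Finally, divide $Q^+$ by $1+C\eta$ to meet the power constraint. By (12) and (17), the program defining $\mathsf C^\star$ is feasible at $\Delta+C\eta$, and

$$R\le\mathsf C^\star(\Delta+C\eta)+C\eta .$$

Letting $\eta\to0$ proves both converse statements. ∎

## V. Proof of Theorem 2

### A. The Kalman recursion

Let $p_n=|x_n|^2$. With or without feedback, the posterior of $\theta_n$ given $(w,z^n)$ is Gaussian. Write its variance as $\epsilon/v_n$. The Kalman recursion reads

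$$v_0=\epsilon,\qquad v_{n+1}=F(v_n)+\epsilon p_{n+1}=v_n+\epsilon\big(p_{n+1}-f(v_n)\big),\tag{18}$$

where

$$F(v)=\frac v{1-\epsilon^2+\epsilon v},\qquad f(v)=\frac{v(v-\epsilon)}{1-\epsilon^2+\epsilon v}.$$

We have $v_n\ge\epsilon$. The function $f$ is convex, and $f(v^*)=1$ at $v^*=1+\epsilon$. Put

$$\psi(v)=\frac{v^*}v-1+\frac{f(v)-1}{v^*f'(v^*)}.$$

Then $\psi$ is strictly convex and $\psi(v^*)=\psi'(v^*)=0$. As $\epsilon\to0$, the function $f$ tends to $v^2$ and $\psi''$ tends to $1+2/v^3$, locally uniformly with derivatives. In particular, $\psi''(v^*)\to3$.

Summing (18) gives $\sum_{n<N}f(v_n)\le\sum_{n\le N}p_n$. Hence every scheme satisfies

$$0\le\sum_{n=1}^{N-1}\mathbb E\,\psi(v_n)\le N\Big(\frac{\xi_N}{D^*}-1\Big)+O(1).\tag{19}$$

So no MSE below $D^*=\epsilon/v^*$ is achievable. Taking $p_n\equiv1$ achieves it.

For the rest of the proof, fix $V$ and $k_0$, and divide time into blocks of $m=\lfloor V/\epsilon\rfloor$ symbols. Let $q_n=|y_n|^2/(1+S)-1$. Using time indices within a block, define

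$$X_e=\sqrt\epsilon\sum_{n=2}^me(\epsilon n)(p_n-1),\qquad Y_e=\sqrt\epsilon\sum_{n=2}^me(\epsilon n)\,q_n$$

for functions $e$ on $[0,V]$. For $k\le k_0$, let $\nu_k=\pi k/V$ and $e_k(t)=\sqrt{2/V}\sin\nu_kt$. Write $X_k$ and $Y_k$ for the corresponding statistics.

Let $\mathbb P^\circ$ be the law under i.i.d. $\mathcal{CN}(0,1)$ inputs. Under $\mathbb P^\circ$, each of the vectors $(X_k)$ and $(Y_k)$ is asymptotically standard Gaussian.

### B. Achievability

#### 1) Input law

Choose $s_k\in(0,1]$. Give each input block a density with respect to $\mathbb P^\circ$ proportional to

$$\exp\Big(-\frac12\sum_k(s_k^{-1}-1)X_k^2\Big).$$

This density is bounded uniformly in small $\epsilon$. By the central limit theorem, for bounded piecewise continuous $e$, the variable $X_e$ converges with all moments to a centered Gaussian of variance

$$\int e^2-\sum_k(1-s_k)\Big(\int e\,e_k\Big)^2.\tag{20}$$

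In particular, the mean power is $\bar p=1+o(\sqrt\epsilon)$. Rescale the block to have mean power $1-\epsilon^2$, which does not change these limits. Build random codewords from independent blocks.

#### 2) Rate

Rescaling amounts to using the unscaled input at SNR $S'=S(1-\epsilon^2)/\bar p$, which tends to $S$. Let $\mathcal K$ be the relative entropy of an output block with respect to the output of $\mathbb P^\circ$ at that SNR. The mutual information per symbol is

$$\log(1+S')+\frac{S'(\bar p-1)}{1+S'}-\frac{\mathcal K}m\ \ge\ \log\big(1+S(1-\epsilon^2)\big)-\frac{\mathcal K}m .$$

The output likelihood ratio is the conditional expectation of the input likelihood ratio under $\mathbb P^\circ$. Put $\rho'=S'/(1+S')$, and normalize $q_n$ with $S'$. Given the output, the $p_n$ are independent under $\mathbb P^\circ$, with means $1+\rho'q_n$ and with variances averaging to $1-\rho'^2$.

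By Lyapunov's theorem, the conditional law of $(X_k-\rho'Y_k)_k$ tends in probability to $\mathcal N(0,(1-\rho^2)I)$. The input likelihood ratio is a bounded continuous function of $(X_k)$. So $\mathcal K$ tends to its value in the Gaussian limit:

$$\mathcal K\to\frac12\sum_k(t_k-1-\log t_k),\qquad t_k=1-\rho^2+\rho^2s_k.\tag{21}$$

#### 3) MSE

Linearize (18) by setting

$$\tilde v_0=0,\qquad\tilde v_{n+1}=(1-\epsilon f'(v^*))\tilde v_n+\epsilon(p_{n+1}-1).$$

Summing over past blocks, whose weights decay geometrically, gives $\|\tilde v_n\|_q=O(\sqrt\epsilon)$ for every $q$. Thus $|\tilde v|\le\epsilon^{0.4}$ throughout the last $\lceil\epsilon^{-1.1}\rceil$ steps, except with probability smaller than any power of $\epsilon$.

On this event, the sequences $u_n^\pm=v^*+\tilde v_n\pm\epsilon^{0.7}$ satisfy

$$u^\pm_{n+1}-F(u_n^\pm)-\epsilon p_{n+1}=\epsilon\big(\pm f'(v^*)\epsilon^{0.7}+O(\epsilon^{0.8})\big).$$

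They are therefore a supersolution and a subsolution of (18). The map $F$ is increasing and bounded by $1/\epsilon$. It also satisfies $|F(v)-F(u)|\le(1-\epsilon/2)|v-u|$ for $u$ near $1$ and all $v\ge0$.

Any initial violation of $u^-\le v\le u^+$ thus decays geometrically. We get $v_n=v^*+\tilde v_n+O(\epsilon^{0.7})$ on the event. Off the event, use $\epsilon\le v_n\le1/\epsilon+\epsilon p_n$. After a start-up period, it follows that

$$\mathbb E\,\psi(v_n)=\tfrac32\,\mathbb E\,\tilde v_n^2+o(\epsilon).$$

By (20) and the independence of the blocks, the time average of $\mathbb E\,\tilde v_n^2/\epsilon$ tends to

$$\frac14-\frac1V\sum_k(1-s_k)\int\frac{|\hat e_k(\nu)|^2}{4+\nu^2}\frac{d\nu}{2\pi},$$

where $e_k$ is extended by zero. Since $\int e_k^2=1$ and $\int e_k'^2=\nu_k^2$, Jensen's inequality bounds the integral below by $1/(4+\nu_k^2)$.

By (18), the time average of $\mathbb Ef(v_n)$ tends to $1-\epsilon^2$. The mean relative excess of the MSE over $D^*$ is therefore at most

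$$\epsilon\Big(\frac38-\frac3{2V}\sum_k\frac{1-s_k}{4+\nu_k^2}+o(1)\Big).\tag{22}$$

Apply the coding theorem for the block-memoryless channel, and expurgate as in Section IV-B with $\eta=\epsilon^2$. After $\epsilon\to0$, let $s_k\to s_\lambda(\nu_k)$, then $k_0\to\infty$, then $V\to\infty$. Expressions (21) and (22) give the rate loss $\mathcal L(\zeta_\lambda)$ and the excess $\zeta_\lambda$, in units of $\epsilon$. Continuity in $\lambda$ completes achievability.

### C. Converse

The power constraint and the independence of $\omega^N$ from $(w,x^N)$ give

$$I(w;y^N)\le N\log(1+S)-D(\mathbb P_{y^N}\|\mathbb P^\circ_{y^N}).\tag{23}$$

The relative entropy is at least the sum of its values on the blocks.

#### 1) A small MSE limits power fluctuations

For one block, put $\mathcal E=\sum_{n=1}^m\psi(v_n)$. Suppose that $\mathcal E$ is at most a fixed constant. The estimates in this step are uniform over such blocks.

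All $v_n$ in the block lie in a fixed compact subset of $(0,\infty)$. With $w_n=(v_n-v^*)/\sqrt\epsilon$, we have $\epsilon\sum w_n^2\le C$. For smooth $e$ vanishing at $0$ and $V$, summation by parts in (18) gives

$$X_e=\epsilon\sum_nw_n\,(2e-e')(\epsilon n)+o(1).\tag{24}$$

Terms with $|w_n|>\epsilon^{-1/4}$ contribute $O(\epsilon^{1/4})$ to this sum. For the other terms, $\psi(v_n)=(\frac32+o(1))\epsilon w_n^2$.

The functions $2e_k-e_k'$ are orthogonal, with squared norms $4+\nu_k^2$. Bessel's inequality now yields

$$\sum_{k\le k_0}\frac{X_k^2}{4+\nu_k^2}\le\frac23\,\mathcal E+o(1).\tag{25}$$

Given the input, the $q_n$ are independent, with means $\rho(p_n-1)$ and variances $1-\rho^2+2S(p_n-1)/(1+S)^2$. By (24), $X_{e_k^2}$ is bounded. Hence

$$\mathbb E[Y_k^2\mid x^N]=\rho^2X_k^2+1-\rho^2+o(1).\tag{26}$$

#### 2) Limited fluctuations cost entropy

Fix $\lambda>0$, and let $a(\nu)=1/t_\lambda(\nu)-1$. Then $0\le a(\nu)\le\lambda/(4+\nu^2)$. Put $a_k=a(\nu_k)$ and

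$$\phi=\min\Big\{A,\ \frac12\sum_ka_kY_k^2\Big\}.$$

For *every* input block,

$$\mathbb E[\phi\mid x^N]\le\frac{1-\rho^2}2\sum_ka_k+\frac{\lambda\rho^2}3\,\mathcal E+o(1).$$

This is trivial if $\mathcal E\ge3A/(\lambda\rho^2)$, and follows from (25) and (26) otherwise.

The Donsker–Varadhan inequality [16] bounds the relative entropy of the block below by $-\mathbb E\phi-\log\mathbb E^\circ e^{-\phi}$. As $\epsilon\to0$ and then $A\to\infty$, the second term tends to $\frac12\sum_k\log(1+a_k)$.

Sum over blocks, and use (19), (23) and Fano's inequality. Then let $k_0\to\infty$ and $V\to\infty$. We obtain

$$\liminf_{\tau\to\infty}\frac{\log(1+S)-\mathsf C_\tau^\star((1+\epsilon\zeta)D^*)}\epsilon\ge\frac1{2\pi}\int_0^\infty\big[\log(1+a)-(1-\rho^2)a\big]d\nu-\frac{\lambda\rho^2\zeta}3.\tag{27}$$

At each $\nu$, either $s_\lambda=0$ or $a=\lambda/(4+\nu^2)$. Therefore

$$t_\lambda-1-\log t_\lambda=\log(1+a)-(1-\rho^2)a-\frac{\lambda\rho^2s_\lambda}{4+\nu^2}.$$

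At $\zeta=\zeta_\lambda$, the right side of (27) thus equals $\mathcal L(\zeta)$. For $\zeta\ge3/8$, the bound $\log(1+S)$ suffices.

#### 3) The exact minimum

Fix $\tau$ and suppose $\xi_N\to D^*$. By (19), at a uniformly random time, $v_n\to v^*$ in probability. By (18), $p_n\to1$ in probability. So the time-averaged law of $|y_n|$ converges to that of $|\sqrt S+\omega_n|$.

Let $c(S)>0$ be the relative entropy of this Rice law with respect to the Rayleigh law of $|y_n|$ under $\mathbb P^\circ$. Relative entropy is superadditive against a product law, convex and lower semicontinuous. With data processing, (23) gives $R\le\log(1+S)-c(S)$. ∎

## VI. Case Studies

### A. JCAS with DoA tracking

Let the user be the target, with $M=T\ge2$ and $L=1$. Let $\theta$ be its spatial frequency, confined to a closed subinterval of $(-\pi,\pi)$. Assume $B=1$ and a stationary density at most $f_{\max}$.

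Let $v(\theta)$ have entries $e^{im\theta}$ for $m=-\frac{M-1}2,\dots,\frac{M-1}2$, and take $G=vv^{\mathsf H}$ and $H=v^{\mathsf H}$. The derivative $\dot v$ is orthogonal to $v$, and

$$J(\theta|Q)=\frac{M^2(M^2-1)}6\Big(\frac{v^{\mathsf H}Qv}{\|v\|^2}+\frac{\dot v^{\mathsf H}Q\dot v}{\|\dot v\|^2}\Big).$$

The bracket is at most $\mathrm{tr}\,Q$. By Jensen's inequality, $Q(\theta)=Pvv^{\mathsf H}/M$ optimizes the rate and the cost at once. With feedback there is consequently no trade-off:

$$\mathsf C^{\rm cl}(\Delta)=\log(1+MP)\quad\text{for all}\quad\Delta>\Delta_{\min}^{\rm cl}=c_\beta\Big(\frac6{M^2(M^2-1)P}\Big)^\gamma .$$

For constant $Q$, integration over $(-\pi,\pi)$ gives $\mathbb E\,v^{\mathsf H}Qv\le2\pi f_{\max}P$. It also bounds the mean of the bracket by $8\pi f_{\max}P/M$. Hence

$$\mathsf C^{\rm ol}(\Delta)\le\log(1+2\pi f_{\max}P),\qquad\Delta^{\rm ol}_{\min}\ge\Big(\frac M{8\pi f_{\max}}\Big)^\gamma\Delta^{\rm cl}_{\min}.$$

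The gain from feedback grows without bound with the array size, for both tasks.

### B. JCAS with OFDM

Let $\theta\in\mathbb C^M\cong\mathbb R^{2M}$ be the taps of the back-scatter channel, and let $G(\theta)$ be the diagonal matrix of their unitary DFT. Take $B=I$ and a constant diagonal $H$. Neither $r$ nor $d$ depends on $\theta$, so feedback does not help, by Jensen's inequality. Program (3) becomes a power allocation:

$$\max_{P_k\ge0}\sum_k\log(1+|H_{kk}|^2P_k)\quad\text{s.t.}\quad2^{1-\gamma}c_\beta\sum_kP_k^{-\gamma}\le\Delta,\quad\sum_kP_k\le P .$$

For Gauss–Markov taps, the sensing constraint involves $\sum_kP_k^{-1/2}$. For the fixed taps of [1], it involves $\sum_kP_k^{-1}$.

## VII. Conclusion

Under Assumptions 1 and 2, the capacity-MSE function for a slowly varying parameter has the single-letter limit (3), with or without echo feedback. The absence of a DRT found in [1] persists at leading order, but the ECRB is replaced by a cost that depends on the smoothness of the motion. In the single-antenna Gauss–Markov model, the DRT appears within a relative distance of order $\tau^{-1/2}$ of the minimum MSE, where it is described by (5).

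Two cases remain open: the second-order term for general MIMO models, and sensing maps with global ambiguities, which Assumption 2 excludes.

## Appendix A: Proof of Lemma 1

We use the Yovits–Jackson formula [11]. Suppose a stationary Gaussian signal with bounded integrable spectral density $\mathcal S$ is observed in independent white noise of unit intensity. Its causal MMSE is $\int\log(1+\mathcal S)\,d\nu/2\pi$. This is attained by a causal $L^2$ kernel whose transform satisfies $|1-\hat k|^2=1/(1+\mathcal S)$.

Apply this to $\mathcal S_a=(a^2+\nu^2)^{-\beta}$, the spectrum of white noise filtered by $g_a(r)=e^{-ar}g_0(r)$. Call the optimal kernel $k_a$ and the MMSE $c(a)$. As $a\downarrow0$,

$$c(a)\uparrow\frac1\pi\int_0^\infty\log(1+\nu^{-2\beta})\,d\nu=c_\beta .$$

*(a)* Choose $\chi\in C_c^\infty(0,\infty)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. The function

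$$\kappa(\nu)=|1-\hat\chi(\nu)|^2(1+\nu^{-2})^\beta$$

is bounded and tends to $1$ at infinity. Define $k$ by $1-\hat k(\nu)=(1-\hat k_a(\nu))(1-\hat\chi(\nu/a))$. Then

$$\frac{|1-\hat k|^2}{|\nu|^{2\beta}}=|1-\hat k_a|^2\,\mathcal S_a\,\kappa(\nu/a),\qquad\hat k=\hat k_a+(1-\hat k_a)\,\hat\chi(\nu/a).$$

We have $|1-\hat k_a|^2\mathcal S_a\le\min\{1,|\nu|^{-2\beta}\}$. By dominated convergence, removing the factor $\kappa(\nu/a)$ changes the first integral by $o(1)$ as $a\to0$. The squared $L^2$ norm of $\hat k-\hat k_a$ is $O(a)$. So the cost of $k$ is $c(a)+o(1)$.

For fixed $a$, this cost is continuous in $k_a\in L^2(0,\infty)$. We may therefore replace $k_a$ by a nearby function in $C_c^\infty(0,\infty)$. Then $k\in C_c^\infty(0,\infty)$, and the vanishing moments of $\chi$ give $|1-\hat k|\le C|\nu|^\beta$.

*(b)* Apply (15) with $\mathcal T$ equal to convolution by $g_a$ on $L^2(-\infty,0]$. It shows that $c(a)$ is the supremum of

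$$2\varphi(0)-\int_{-\infty}^0(u_a^2+\varphi^2),\qquad\varphi=g_a*u_a .$$

Compactly supported $u_a$ approach this supremum. Pass such a $u_a$ through the causal filter with transfer function $(i\nu/(a+i\nu))^\beta$, and restrict the output to $(-\infty,0]$. This gives a compactly supported $u$ with $g_0*u=\varphi$ on $(-\infty,0]$. The transfer function has modulus at most one, so $\int u^2\le\int u_a^2$. Taking $a$ small proves the claim. ∎

## Appendix B: Proof of Lemma 2

For $0<r\le1$, direct integration shows that $g(\cdot+r)-g$ has $L^1$ and $L^2$ norms at most $Cr^{h'}$. Apply Minkowski's inequality to the drift in (1), and the Burkholder–Davis–Gundy inequality [17] to the stochastic integral. This proves the first claim.

For the second, Brownian scaling reduces the problem to $r=1$. For $s_1,s_2\in[0,1]$,

$$\int_0^1|g_0(s_1-s)-g_0(s_2-s)|^2\,ds\le C|s_1-s_2|^{2h'}.$$

By the Burkholder–Davis–Gundy inequality, the increments of the stochastic integral have $L^q$ norm at most $C_q|s_1-s_2|^{h'}\sup_s\|Z(s)\|_q$. Since $qh'>1$, Kolmogorov's continuity criterion [17] gives the stated bound on the supremum. ∎
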